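# Replicable False Discoveries in an Adaptive Test of Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized finite set independence criterion (NFSIC) selects its test locations on one half of the data, and applies a $\chi^2$ threshold on the other. We ask what the selection finds when the variables are independent. It can find a region that contains no observations, although both of its projections do. The held-out half is empty in the same place, and confirms the finding. With regularization $n^{-g}$, the test is asymptotically valid for every null distribution if $g<1$. For each $g>1$ there is a Gaussian null on which its type-I error tends to one, in every dimension and for every number of locations. For a single location, the limit of the tuning objective is determined explicitly.

A change of normalization removes the effect at the same order of cost. The new statistic needs no regularizer, and obeys a $\chi^2$-type tail bound for every sample size, null distribution and choice of features. This follows from a self-normalized inequality for random vectors that requires neither symmetry nor higher moments, and has no determinant term.

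## 1 Introduction

We study tests of independence that learn their features from the data. The test of Jitkrittum, Szabó and Gretton (2016) computes the covariances of $J$ pairs of kernel features, and normalizes them as in Hotelling's statistic. Kernel widths and test locations are chosen to maximize this statistic on a training sample. The case for validity is that the chosen parameters, although arbitrary under the null, are independent of the test sample. We ask where the chosen locations actually go.

They turn out to be far from arbitrary. A sample of $n$ independent standard normal pairs fills a disc of radius $\sqrt{2\log n}$. The product of its two marginal samples fills the enclosing square. A feature pair that draws its mean from a corner of the square sees both marginals correctly, and sees almost nothing of the joint distribution. It therefore reports a negative covariance with a very small standard error. Every typical sample has the same empty corners, so sample splitting gives no protection.

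Several ingredients of this effect are known. Studentized means are not uniformly calibrated (Bahadur and Savage, 1956). An empirical average of exponential weights undergoes a phase transition when its mean is carried by an unsampled region (Derrida, 1981; Ben Arous et al., 2005; Chatterjee and Diaconis, 2018). These results do not say where a learned feature goes. Later independence tests either learn features and calibrate by permutation (Xu et al., 2026), or avoid permutations through an asymptotic normal limit (Shekhar et al., 2023; Laumann et al., 2026). In the two-sample analogue of NFSIC (Jitkrittum, Szabó, Chwialkowski and Gretton, 2016) the effect cannot occur. There the summands are symmetric under the null, and Hotelling's statistic obeys a universal $\chi^2$ comparison (Pinelis, 1994).

A remedy therefore calls for such a comparison without symmetry. Existing bounds for self-normalized vectors use higher moments or boundedness (Bertail et al., 2008; Ziemann, 2024; Jing et al., 2026), or contain a random determinant or condition number (de la Peña et al., 2004; Whitehouse et al., 2023; Chugg and Ramdas, 2026). The latter bounds are also uniform in time, which ours is not. Bernstein- and Bennett-type bounds for permutation sums (Cheng and Barber, 2026; Zou et al., 2026) depend on the size of the entries. Our starting point is the scalar inequality of Delyon (2009), which mixes observed and expected variation with weights $1/3$ and $2/3$; see also Howard et al. (2020).

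We first show that, on a logarithmic scale, the training and test objectives agree uniformly over all parameters under a Gaussian null. This yields the critical rate of regularization. We then prove that Delyon's normalization gives a deterministic multivariate threshold with the Gaussian exponent. A permanent inequality of Bristiel and Caputo (2024) transfers the result to independence testing.

## 2 Adaptive Independence Tests Under the Null

We begin with the behaviour of tuned NFSIC. We then introduce a balanced version of the statistic, and derive its threshold.

### 2.1 The Normalized Criterion and Its Regularizer

Let $X\in\mathbb R^{d_x}$, $Y\in\mathbb R^{d_y}$ and $d=d_x+d_y$. We observe a test sample $\{(x_i,y_i)\}_{i=1}^n$ and an independent training sample of the same size $n\ge2$. Quantities computed on the training sample carry a prime. The kernels are
$$k(x,v)=e^{-\|x-v\|^2/2\sigma_x^2},\qquad l(y,w)=e^{-\|y-w\|^2/2\sigma_y^2},$$
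with means $\mu_x(v),\mu_y(w)$ and empirical means $\hat\mu_x(v),\hat\mu_y(w)$. The parameter $\theta$ consists of widths $\sigma_x,\sigma_y\in[\sigma_l,\sigma_u]\subset(0,\infty)$ and locations $(v_j,w_j)\in\mathbb R^d$, $j\le J$. In limits, $J$ and $d$ are fixed.

Let $\mathbf h(x,y)\in\mathbb R^J$ have entries $(k(x,v_j)-\hat\mu_x(v_j))(l(y,w_j)-\hat\mu_y(w_j))$. Put
$$\mathbf h_i=\mathbf h(x_i,y_i),\qquad \hat{\mathbf u}^b=\frac1n\sum_i\mathbf h_i,\qquad \hat{\mathbf S}=\frac1n\sum_i\mathbf h_i\mathbf h_i^\top .$$
With $\hat{\mathbf u}=\frac n{n-1}\hat{\mathbf u}^b$ and $\hat{\boldsymbol\Sigma}=\hat{\mathbf S}-\hat{\mathbf u}^b\hat{\mathbf u}^{b\top}$, the NFSIC statistic is
$$\hat\lambda_n=n\,\hat{\mathbf u}^\top(\hat{\boldsymbol\Sigma}+\gamma_n\mathbf I)^{-1}\hat{\mathbf u}.$$
Its population version is $\lambda_n=n\mathbf u^\top\boldsymbol\Sigma^{-1}\mathbf u$. The test rejects when $\hat\lambda_n$ exceeds the $(1-\alpha)$-quantile of $\chi^2(J)$. By the Sherman–Morrison formula,
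$$\hat\lambda_n=\Big(\frac n{n-1}\Big)^2\frac{\hat R_n}{1-\hat R_n/n},\qquad 
\hat R_n:=\max_{\mathbf c\ne0}\frac{(\sum_i\mathbf c^\top\mathbf h_i)^2}{\sum_i(\mathbf c^\top\mathbf h_i)^2+n\gamma_n\|\mathbf c\|^2}.\tag{1}$$
In particular, adding a location cannot decrease the statistic. We call a function $\hat\theta$ of the training sample *tuned* if $\hat\lambda_n'(\hat\theta)\ge\frac12\sup_\theta\hat\lambda_n'(\theta)$.

**Proposition 1 (Enough regularization gives a valid test).** *Suppose that $n\gamma_n\to\infty$. For every null distribution, and every rule that chooses $\theta$ from the training sample, the type-I error is at most $\alpha+o(1)$.*

*Proof.* By conditioning on the training sample, it suffices to treat an arbitrary deterministic sequence $\theta_n$. Let $\tilde{\mathbf h}_i$ be $\mathbf h_i$ with population means in place of empirical ones. Put $\mathbf B=(\boldsymbol\Sigma+\gamma_n\mathbf I)^{-1/2}$, so that $\|\mathbf B\|=o(\sqrt n)$.

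The vectors $\mathbf B\tilde{\mathbf h}_i$ are i.i.d., centred, and of norm $o(\sqrt n)$. Along a subsequence, their covariance tends to some $\boldsymbol\Omega\preceq\mathbf I$. Their normalized sum then tends to $\mathcal N(0,\boldsymbol\Omega)$ by Lindeberg's theorem. Their empirical second moment has mean squared error at most $J^2/(n\gamma_n)\to0$.

The empirical means have errors $O_P(n^{-1/2})$. Hence $\max_i\|\mathbf B(\mathbf h_i-\tilde{\mathbf h}_i)\|=o_P(1)$ and $\hat{\mathbf u}^b-\frac1n\sum_i\tilde{\mathbf h}_i=O_P(1/n)$. It follows that $\mathbf B(\hat{\boldsymbol\Sigma}+\gamma_n\mathbf I)\mathbf B\to\mathbf I$ in probability. Thus $\hat\lambda_n$ converges in law to $\|\mathcal N(0,\boldsymbol\Omega)\|^2$, which is stochastically at most $\chi^2(J)$. ∎

We next consider smaller regularizers. Let $P_0$ be the standard normal law on $\mathbb R^d$. Weighting the law of $X$ by $k(\cdot,v)$ gives a normal law centred at $v/(1+\sigma_x^2)$, which suggests the following coordinates.

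**Definition 2 (Rescaled location).** The rescaled version of $(v,w)$ is
$$p=(a,b):=\frac1{\sqrt{2\log n}}\Big(\frac v{1+\sigma_x^2},\frac w{1+\sigma_y^2}\Big).$$
It lies in the *corner* if $\|a\|<1$, $\|b\|<1$ and $\|p\|>1$.

**Theorem 3 (False discoveries replicate).** *Let the data follow $P_0$, and let $\gamma_n=n^{-g}$ with $g>0$. Then, for any $J$, $d_x$ and $d_y$,*

1. *$\sup_\theta|\log_n(1+\hat R_n(\theta))-\log_n(1+\hat R_n'(\theta))|\to0$ in probability.*
2. *If $g\le1+2\sigma_l^2$, then $\sup_\theta\hat\lambda_n(\theta)\le n^{o_P(1)}$.*
3. *If $g>1+2\sigma_l^2$, there is $\kappa>0$ such that $\hat\lambda_n(\hat\theta)\ge n^{\kappa-o_P(1)}$ for every tuned $\hat\theta$. In particular, the type-I error tends to one.*

*Proof (sketch).* Up to factors $n^{o(1)}$, the numerator in (1) is determined by the locations with $\|p\|>1$. Coefficients that work on one sample can be reweighted to give the same contribution on the other. This increases the denominator by at most $n^{o(1)}$, even when locations collide. The full proof is in Appendix A. ∎

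By claim 1, the optimization need not be accurate. Any algorithm that reaches a training value $n^\epsilon$, for a fixed $\epsilon>0$, leads to rejection with probability tending to one.

**Corollary 4 (The critical exponent).** *Fix $J$, $d_x$, $d_y$ and $[\sigma_l,\sigma_u]$, and let $\gamma_n=n^{-g}$. If $g<1$, the tuned test is asymptotically valid for every null distribution. If $g>1$, its type-I error tends to one under $\mathcal N(0,r^2\mathbf I)$, for every fixed $r$ with $r^2>2\sigma_l^2/(g-1)$.*

*Proof.* Apply Proposition 1, and apply Theorem 3 after dividing the data, locations and widths by $r$. ∎

**The Tuning Objective** For one location we can describe the whole objective. Put $q_x=1+\sigma_x^{-2}$, $q_y=1+\sigma_y^{-2}$ and $Q(\xi,\eta)=q_x\|\xi\|^2+q_y\|\eta\|^2$. Define
$$\psi(p)=\min_{\|\zeta\|\le1}\{1-\|\zeta\|^2+2Q(\zeta-p)\},$$
$$\Delta(p)=1+g-2(1+\sigma_x^2)\|a\|^2-2(1+\sigma_y^2)\|b\|^2 .$$
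The function $\psi$ is nonnegative and vanishes exactly on the unit sphere. If $p$ is in the corner and $\Delta(p)>0$, let
$$\Phi(\theta)=\min\{\psi(p),\ \psi(a,0),\ \psi(0,b),\ \Delta(p)\}.$$
Otherwise let $\Phi(\theta)=0$. Then $\Phi$ is a continuous, compactly supported function of $(\sigma_x,\sigma_y,p)$. Its maximum $\kappa$ is positive exactly when $g>1+2\sigma_l^2$. Since $\psi(a,0)\le1-\|a\|^2$ and $\psi(0,b)\le1-\|b\|^2$ in the corner, we have $\kappa<1/2$.

**Theorem 5 (Limit of the objective).** *Let $J=1$, $\gamma_n=n^{-g}$ and $0\le\tau<1/2$. Let the data follow a law $P_n$ with standard normal marginals and $|dP_n/dP_0-1|\le n^{\tau-1/2}$. Then, in probability,*

1. *$\sup_\theta|\log_n(n^{2\tau}+\hat\lambda_n(\theta))-\max\{2\tau,\Phi(\theta)\}|\to0$.*
2. *If $2\tau<\kappa$ and $\hat\theta$ is tuned, then $\Phi(\hat\theta)\to\kappa$, and the population criterion satisfies $\lambda_n(\hat\theta)\to0$.*

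The proof is in Appendix A. Claim 2 covers alternatives that an untuned location detects easily (Section 3). A permutation threshold would restore the level of the test. It is applied after tuning, however, and would not change the reported location.

### 2.2 Balanced NFSIC and a Finite-Sample Threshold

The matrix $\hat{\mathbf S}$ cannot see an empty corner. Its counterpart under the product of the empirical marginals can. Define
$$\hat{\mathbf S}_0=\frac1{n^2}\sum_{i,j}\mathbf h(x_i,y_j)\mathbf h(x_i,y_j)^\top .$$
This is the element-wise product of the two $J\times J$ empirical feature covariance matrices, and costs $\mathcal O(J^2n)$ to compute. Writing $+$ for the pseudoinverse, we define the *balanced* statistic
$$\hat\lambda_n^*=n\,\hat{\mathbf u}^{b\top}\Big(\tfrac13\hat{\mathbf S}+\tfrac23\hat{\mathbf S}_0\Big)^{+}\hat{\mathbf u}^b .$$
Its analysis rests on a general inequality. Put $\beta_n=n\log n/\log n!$, so that $1<\beta_n\le2$ and $\beta_n\to1$.

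**Theorem 6 (A $\chi^2$ bound without symmetry).** *For random vectors $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^J$, put*
$$\mathbf m=\sum_i\mathbf a_i,\qquad\mathbf V=\sum_i\mathbf a_i\mathbf a_i^\top,\qquad T=\mathbf m^\top\big(\tfrac13\mathbf V+\tfrac23\mathbb E\mathbf V\big)^+\mathbf m .$$
*Assume one of the following.*

1. *The $\mathbf a_i$ are independent, centred and square integrable, and $\beta=1$.*
2. *$\mathbf a_i=\mathbf a_{i\pi(i)}$, where $\pi$ is a uniform permutation and $(\mathbf a_{ij})$ is a fixed array with zero row sums, and $\beta=\beta_n$.*

*Then, for $0\le s<1$ and $t\ge J$,*
$$\mathbb E\,e^{sT/2\beta}\le\Big(\frac{1+s}{1-s}\Big)^{J/2},\qquad \mathbb P(T\ge\beta t)\le\Big(\frac{2et}J\Big)^{J/2}e^{-t/2}.$$

*Proof (sketch).* Delyon's inequality bounds $e^{sT/2}$ by a weighted supremum of the squared modulus of a complex polynomial. Subharmonicity bounds this supremum by an integral over $\mathbb C^J$, whose expectation is at most a Gaussian integral. See Appendix B. ∎

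The first bound is the moment generating function of $\chi^2(J)$, multiplied by $(1+s)^{J/2}$.

**Theorem 7 (Guarantees for the balanced test).** *Let $X$ and $Y$ be independent, with arbitrary distributions.*

1. *For any $n\ge2$, any $t\ge J$, and any real-valued features chosen independently of the test sample,*
$$\mathbb P(\hat\lambda_n^*\ge\beta_nt)\le(2et/J)^{J/2}e^{-t/2}.$$
2. *There is $C=C(J,d)$ such that $\mathbb P(\sup_\theta\hat\lambda_n^*(\theta)>C\log(n/\alpha))\le\alpha$ for all $n\geq 2$ and $\alpha\in(0,1)$. The supremum may be taken over all locations and all Gaussian widths in $(0,\infty)$.*
3. *If $\theta$ is fixed, $\boldsymbol\Sigma$ is invertible and $\gamma_n\to0$, then $\hat\lambda_n^*-\hat\lambda_n\to0$ in probability. The same holds under contiguous alternatives.*

The proof is in Appendix B. Claim 1 gives a finite-sample threshold without permutations. It is conservative: for $J=10$ and $\alpha=0.01$, optimizing $s$ in Theorem 6 gives about $38\beta_n$, against the asymptotic quantile $23.2$. Here $\beta_{2000}\approx1.15$.

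Claim 2 shows that the spurious peaks fall from a power of $n$ to $O(\log n)$. It also gives a valid test with no sample splitting, for any optimizer. Claim 3 shows that the statistic is asymptotically unchanged at fixed features. The next result shows that the weights are forced.

**Proposition 8 (The weight $1/3$ is the only choice).** *Let $J=1$, and let $\hat\lambda_n^{(\nu)}$ use the normalizer $\nu\hat{\mathbf S}+(1-\nu)\hat{\mathbf S}_0$, where $\nu\in[0,1]$ and $\nu\ne1/3$. There are $c<1/2$ and arbitrarily large $t$ such that $\liminf_n\sup_{H_0}\mathbb P(\hat\lambda_n^{(\nu)}\ge t)\ge e^{-ct}$.*

*Proof.* Let $X$ and $Y$ be independent Bernoulli variables with mean $\sqrt{\mu/n}$. All nonconstant features give the same statistic as $X$ and $Y$ themselves. The count $N=\sum_ix_iy_i$ is asymptotically Poisson with mean $\mu$. Moreover,
$$(n\hat{\mathbf u}^b,\ n\hat{\mathbf S},\ n\hat{\mathbf S}_0)=(N-\mu,\ N,\ \mu)+o_P(1).$$
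Take $r\ne1$ with $r\mu$ a positive integer. On $\{N=r\mu\}$ the statistic tends to $\mu(r-1)^2/(\nu r+1-\nu)$. The limiting probability of this event is $\exp\{-\mu(r\log r-r+1)+O(\log\mu)\}$. As $r\to1$,
$$\frac{(r\log r-r+1)(\nu r+1-\nu)}{(r-1)^2}=\frac12+\frac{\nu-1/3}2(r-1)+O((r-1)^2).$$
Fix $r$ so that this is below $1/2$, and let $\mu\to\infty$. ∎

## 3 Toy Problems

We illustrate the results on three problems that can be solved analytically.

**1. Same Gaussian.** The law $P_0$ is the null benchmark of Jitkrittum, Szabó and Gretton (2016). Take $J=1$, both widths equal to one, and $g\ge5$. Then $\psi(p)=1-\frac43\|p\|^2$ for $\|p\|\le\frac34$, and $\psi(p)=4(1-\|p\|)^2$ otherwise. The maximum of $\Phi$ occurs at $\|a\|=\|b\|=r$, where $1-r=\sqrt2r-1$. Hence the tuned location satisfies
$$\|a\|,\|b\|\to2\sqrt2-2,\qquad\text{and}\qquad\kappa=4(3-2\sqrt2)^2\approx0.118 .$$
Narrower kernels make the effect stronger. For $g>1$, letting $\sigma_l\to0$ and then $\|a\|^2=\|b\|^2\downarrow\frac12$ shows that $\kappa\to\min\{\frac12,g-1\}$.

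**2. Weak Sinusoid.** Let $dP_n/dP_0=1+\epsilon_n\sin x^{(1)}\sin y^{(1)}$, where the superscript denotes the first coordinate. At almost every fixed location, $\lambda_n\asymp n\epsilon_n^2$. If $\epsilon_n=n^{\tau-1/2}$ with $0<2\tau<\kappa$, this diverges, while the tuned location has $\lambda_n\to0$. When $\kappa$ is near $1/2$, tuning thus overlooks amplitudes up to nearly $n^{-1/4}$.

In contrast, $\hat\lambda_n^*\ge n\|\hat{\mathbf u}^b\|^2/J$, because the balanced normalizer has trace at most $J$. The test in claim 2 of Theorem 7 therefore has power tending to one whenever $n\epsilon_n^2/\log n\to\infty$.

**3. Arbitrary Marginals.** Spurious peaks are not special to Gaussian data. Let $X$ and $Y$ be independent, with any densities. For unit vectors $e,e'$, take the locations $(re,re')$, $(re,0)$ and $(0,re')$. Let $I$ and $I'$ be the indices that maximize $e^\top x_i$ and $e'^\top y_i$. They differ with probability $1-1/n$.

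Put $K_i=k(x_i,0)-\hat\mu_x(0)$ and $L_i=l(y_i,0)-\hat\mu_y(0)$. As $r\to\infty$, the three coordinates of $\mathbf h_i$, suitably scaled, tend to
$$(n\mathbb 1_{i=I}-1)(n\mathbb 1_{i=I'}-1),\qquad(n\mathbb 1_{i=I}-1)L_i,\qquad K_i(n\mathbb 1_{i=I'}-1).$$
Their combination with coefficients $1$, $1/L_I$, $1/K_{I'}$ equals $1-L_i/L_I-K_i/K_{I'}$. Its sum over $i$ is $n$. Its sum of squares is $O_P(n)$, since $L_I$ and $K_{I'}$ have atomless limit laws. By (1), $n/\hat\lambda_n=O_P(1)$ for suitable deterministic $r_n\to\infty$ and $\gamma_n\to0$. The statistic is then as large as under a fixed alternative.

**Scope** Theorems 3 and 5 are asymptotic, and we have not run simulations. They allow locations of norm proportional to $\sqrt{\log n}$, and so do not contradict the fixed-parameter theorems of Jitkrittum, Szabó and Gretton (2016). We do not claim that a particular run of gradient ascent reaches the corner. We also do not determine the limiting type-I error under $P_0$ when $1\le g\le1+2\sigma_l^2$.

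---

# Supplementary Material

## A Proofs of Theorems 3 and 5

**Overview of the proof** We group locations with the same rescaled limit into packets. Different packets cannot cancel in the denominator of (1) (Lemma 10). Packets centred in the unit ball contribute little to the numerator (Lemma 11). This leaves an explicit main term, from which all the claims follow.

### A.1 Notations

We work under $P_n$ as in Theorem 5. For Theorem 3, take $P_n=P_0$ and $\tau=0$. Put $L=\log n$ and $\zeta=(\xi,\eta)=(x,y)/\sqrt{2L}$. In these coordinates, $P_0=P_x\otimes P_y$ has density $(L/\pi)^{d/2}n^{-\|\zeta\|^2}$. Write $\hat P,\hat P_x,\hat P_y$ for the empirical measures, $N=n\hat P$, and $\|f\|_n^2=\sum_if(\zeta_i)^2$.

**Typical samples** Let $\mathcal F$ consist of the linear combinations of $3J+1$ exponentials of polynomials of degree at most two. Let $\mathcal V$ consist of the sets $B\cap\{f>t\}$ and $B\cap\{|f|>t\}$, where $f\in\mathcal F$, $t\in\mathbb R$, and $B$ is a possibly unbounded box. Call a sample *typical* if
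$$\max_i\|\zeta_i\|\le1+L^{-1/2},\qquad|N(A)-nP_n(A)|\le L^2\big(\sqrt{nP_n(A)}+1\big)\quad\text{for all }A\in\mathcal V.\tag{2}$$
By the Gaussian tail bound and Lemma 12, a sample is typical with probability tending to one. The marginal samples inherit (2). The bound on $dP_n/dP_0$ gives
$$|N(A)-nP_0(A)|\le n^{\tau+o(1)}\big(\sqrt{nP_0(A)}+1\big).\tag{3}$$

If $H_n\to H$ locally uniformly and $H$ is continuous, typical samples satisfy
$$\log_n\sum_in^{H_n(\zeta_i)}\to\max_{\|\zeta\|\le1}\{H(\zeta)+1-\|\zeta\|^2\}.\tag{4}$$
To see this, partition space into small cubes and apply (2). A cube $B$ whose closure meets the closed unit ball holds at most $n^{1-\inf_B\|\zeta\|^2+o(1)}$ points. The other cubes are eventually empty. A cube with closure in the open ball holds at least $n^{1-\sup_B\|\zeta\|^2-o(1)}$ points.

If a uniform claim in Theorem 3 or 5 failed, it would fail along a deterministic sequence of typical samples and parameters. We fix such sequences and pass to subsequences freely. In particular, the widths converge, and each $p_j$ converges or tends to infinity. The index $n$ is suppressed.

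**Packets** Define
$$G^x_a(\xi)=n^{\|\xi\|^2-q_x\|\xi-a\|^2},\qquad G^y_b(\eta)=n^{\|\eta\|^2-q_y\|\eta-b\|^2},\qquad G_p=G^x_aG^y_b .$$
Completing the square gives $k(x,v)=n^{-(1+\sigma_x^2)\|a\|^2}G^x_a(\xi)$, and similarly for $l$. Put $W_x(a)=\hat P_xG^x_a$ and $W_y(b)=\hat P_yG^y_b$. By (4), uniformly on bounded sets,
$$W_x(a)=n^{-q_x(\|a\|-1)_+^2+o(1)},\qquad W_y(b)=n^{-q_y(\|b\|-1)_+^2+o(1)}.\tag{5}$$

A *joint packet* with centre $p$ is a sum $f=\sum_jc_jG_{p_j}$ of at most $J$ terms, with every $p_j\to p$. We can write
$$f=G_pE,\qquad E(\zeta)=\sum_j\tilde c_jn^{\langle t_j,\zeta\rangle},\qquad t_j=2\big(q_x(a_j-a),\,q_y(b_j-b)\big)\to0 .$$
Its *amplitude* and *size* are
$$M(f)=\sup_{\|\zeta\|\le1}|E(\zeta)|,\qquad|f|_*=M(f)\,n^{1-\psi(p)/2}.$$
An *$x$-packet* with centre $a$ is defined in the same way from $G^x$, with $\psi(a,0)$ in its size. Note that
$$\psi(a,0)=\min_{\|\xi\|\le1}\{1-\|\xi\|^2+2q_x\|\xi-a\|^2\}.$$
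We define $y$-packets likewise. A constant $C$ has amplitude $|C|$ and size $|C|\sqrt n$.

### A.2 Proof

**Distant locations** Suppose that $p_j\to\infty$. On a typical sample, the $j$th coordinate of every $\mathbf h_i$ is then smaller than any power of $1/n$. Since $\gamma_n=n^{-g}$, deleting this location changes $\hat R_n^{1/2}$ by $o(1+\hat R_n^{1/2})$. We may therefore assume that all $p_j$ converge.

**The main term** After rescaling the coefficients, (1) becomes $\hat R_n=\max_{\mathbf c}(\sum_ih(\zeta_i))^2/D^2$, where
$$h=\sum_jc_j\big(G^x_{a_j}-W_x(a_j)\big)\big(G^y_{b_j}-W_y(b_j)\big),\qquad D^2=\|h\|_n^2+\sum_jc_j^2n^{2-\Delta(p_j)} .$$
Grouping terms by their limits gives $h=\sum_p\phi_p-\sum_aA_a-\sum_bB_b+C$, with
$$\phi_p=\sum_{p_j\to p}c_jG_{p_j},\qquad A_a=\sum_{a_j\to a}c_jW_y(b_j)G^x_{a_j},$$
$$B_b=\sum_{b_j\to b}c_jW_x(a_j)G^y_{b_j},\qquad C=\sum_jc_jW_x(a_j)W_y(b_j).$$
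By Lemma 10, each of these has size at most $n^{o(1)}D$. Also,
$$\sum_ih(\zeta_i)=\sum_pn(\hat P-\hat P_x\otimes\hat P_y)\phi_p .$$
Apply claim 3 of Lemma 11 when $\|p\|\le1$, and claim 1 when $\|p\|>1$. With $\mathcal J=\{j:\lim\|p_j\|>1\}$, we obtain, for any sequence of coefficients,
$$\sum_ih(\zeta_i)=-n\sum_{j\in\mathcal J}c_jW_x(a_j)W_y(b_j)+O\big(n^{\tau+o(1)}D\big).\tag{6}$$

**Claim 1 of Theorem 3** Let $\mathbf c$ attain $\hat R_n$. Put
$$\rho_x=W_x/W_x',\qquad\rho_y=W_y/W_y',\qquad c_j'=c_j\rho_x(a_j)\rho_y(b_j).$$
Form $h'$ and $D'$ from $\mathbf c'$ on the training sample.

By (5), $\rho_x$ and $\rho_y$ are $n^{o(1)}$ on bounded sets. The $\xi_i$ are bounded, so a derivative of $W_x$ of order $r$ is $O(L^rW_x)$ on such sets. The same holds for $W_x'$, $W_y$ and $W_y'$. Hence all derivatives of $\rho_x$ and $\rho_y$ of any fixed order are at most $n^{o(1)}$.

The packets of $h'$ arise from $\phi_p$, $A_a$ and $B_b$ by multiplying the coefficients by $\rho_x\rho_y$, $\rho_x$ and $\rho_y$, respectively. The constant $C$ is unchanged. Claim 3 of Lemma 9 and Lemma 10 now give $D'\le n^{o(1)}D$.

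The main term in (6) is exactly the same for $h$ and $h'$. Therefore
$$\Big|\sum_ih(\zeta_i)\Big|\le\Big|\sum_ih'(\zeta_i')\Big|+n^{o(1)}D\le n^{o(1)}\Big(\sqrt{\hat R_n'}+1\Big)D .$$
Thus $1+\hat R_n\le n^{o(1)}(1+\hat R_n')$. Exchanging the samples proves the claim.

**Claim 2 of Theorem 3** By the definition of $D$, we have $n|c_j|\le n^{\Delta(p_j)/2}D$. Hence (5) and (6) give
$$\hat R_n\le n^{o(1)}\Big(n^{2\tau}+\sum_{j\in\mathcal J}n^{\Delta(p_j)}\Big).\tag{7}$$
If $g\le1+2\sigma_l^2$, then $\Delta<0$ outside the unit ball. The claim follows from (1) and (7).

**Claim 1 of Theorem 5** Let $J=1$ and $c_1=1$, and let $p=(a,b)$ be the limiting location.

Suppose first that $p$ is in the corner and $\Delta(p)>0$. By (5), all four terms of $h$ have amplitude $n^{o(1)}$. Since $\Phi<1$, Lemma 10 gives $D^2=n^{2-\Phi+o(1)}$. By claim 1 of Lemma 11, $\sum_iG_{p_1}(\zeta_i)\le n^{1-\psi(p)/2+o(1)}$, where $\psi(p)>0$. Hence
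$$\sum_ih(\zeta_i)=\sum_iG_{p_1}(\zeta_i)-nW_x(a_1)W_y(b_1)=-n^{1+o(1)},$$
and $\hat R_n=n^{\Phi+o(1)}$.

In all other cases, $\hat R_n\le n^{2\tau+o(1)}$. If $\|p\|\le1$ or $\Delta(p)\le0$, this follows from (7). Otherwise one of $\|a\|,\|b\|$ is at least one, say $\|a\|$. The main term in (6) is then $-\sum_iA_a(\xi_i)$. Its absolute value is at most $n^{o(1)}D$ by Lemmas 10 and 11.

Finally, $\hat R_n=o(n)$ in every case, so (1) transfers these estimates to $\hat\lambda_n$.

**Claim 3 of Theorem 3** Claim 1 of Theorem 5 and monotonicity in $J$ give $\hat\lambda_n'(\hat\theta)\ge n^{\kappa-o_P(1)}$. Since $\kappa<1$, (1) gives the same bound for $\hat R_n'(\hat\theta)$. Claim 1 of Theorem 3 transfers it to $\hat R_n(\hat\theta)\le\hat\lambda_n(\hat\theta)$.

**Claim 2 of Theorem 5** Claim 1, applied to the training sample, gives $\Phi(\hat\theta)\to\kappa$. Consider any $\theta$ with $\Phi(\theta)\ge\kappa/2$. Then $\|p\|>1$ and $\|b\|^2>1-\|a\|^2\ge\kappa/2$. Similarly, $\|a\|^2\geq\kappa/2$.

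Put $\epsilon_n=n^{\tau-1/2}$. The laws $P_n$ and $P_0$ have the same marginals, and their density ratio is within $\epsilon_n$ of one. Therefore
$$|\mathbf u|\le\epsilon_n\mu_x(v)\mu_y(w),\qquad\boldsymbol\Sigma\ge(1-\epsilon_n)\operatorname{var}k(X,v)\operatorname{var}l(Y,w).$$
A Gaussian integral gives
$$\frac{\mathbb Ek(X,v)^2}{\mu_x(v)^2}=\Big(\frac{q_x^2}{2q_x-1}\Big)^{d_x/2}n^{2q_x\|a\|^2/(2q_x-1)}\ge n^{\|a\|^2},$$
and likewise for $l$. Thus $\lambda_n(\theta)=O(\epsilon_n^2n^{1-\|p\|^2})\to0$, uniformly over such $\theta$. ∎

## B Proofs of Theorems 6 and 7

### B.1 Proof of Theorem 6

The vectors lie almost surely in the range of $\mathbb E\mathbf V$, and the moment bound increases with $J$. After restricting to this range and changing coordinates, we may assume that $\mathbb E\mathbf V=\mathbf I$. Let $0<s<1$. Define
$$\omega=\frac12+\frac{\mathrm i}{2\sqrt3},\qquad F(z)=\prod_{i=1}^n(1+\omega z^\top\mathbf a_i)\quad(z\in\mathbb C^J),\qquad c_0=\frac1{3\beta}.$$

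**Bounding the statistic by a supremum** For real $r$, Delyon's inequality reads
$$e^{r-r^2/6}\le1+r+r^2/3=|1+\omega r|^2 .$$
Indeed, $\log(1+r+r^2/3)-r+r^2/6$ vanishes at zero and has derivative $r^3/(9+9r+3r^2)$. Moreover,
$$\frac{sT}2=\sup_{x\in\mathbb R^J}\Big\{x^\top\mathbf m-\frac{x^\top\mathbf Vx}{6s}-\frac{\|x\|^2}{3s}\Big\}.$$
Since $s<1$, it follows with $c_1=c_0/s$ that
$$e^{sT/2\beta}\le\sup_{x\in\mathbb R^J}|F(x)|^{2/\beta}e^{-c_1\|x\|^2}.\tag{8}$$

**Bounding the supremum by an integral** We adapt the standard pointwise estimate in Fock spaces (Zhu, 2012). Fix $c_2>0$ and $x_0\in\mathbb R^J$. Put $c=(c_1+c_2)/2$ and
$$\Gamma(z)=\tfrac12(c_1-c_2)z^\top z+2c\,z^\top x_0-c\|x_0\|^2 .$$
For $z=x+\mathrm iy$,
$$\operatorname{Re}\Gamma(z)+c\|z-x_0\|^2=c_1\|x\|^2+c_2\|y\|^2 .$$
The function $|Fe^{-\beta\Gamma/2}|^{2/\beta}$ is subharmonic. Its value at $x_0$ is thus at most its average under the density $(c/\pi)^Je^{-c\|z-x_0\|^2}$. That is,
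$$|F(x_0)|^{2/\beta}e^{-c_1\|x_0\|^2}\le\Big(\frac c\pi\Big)^J\int|F(x+\mathrm iy)|^{2/\beta}e^{-c_1\|x\|^2-c_2\|y\|^2}\,dx\,dy.\tag{9}$$
The right side does not depend on $x_0$.

**Taking expectations** By independence in the first case, and Lemma 15 in the second,
$$\mathbb E|F(z)|^{2/\beta}\le\prod_i\big(\mathbb E|1+\omega z^\top\mathbf a_i|^2\big)^{1/\beta}=\prod_i\big(1+\tfrac13\mathbb E|z^\top\mathbf a_i|^2\big)^{1/\beta}\le e^{c_0\|z\|^2}.$$
Choose $c_2=c_1+2c_0$. Then (8) and (9) give
$$\mathbb Ee^{sT/2\beta}\le\Big(\frac{c^2}{(c_1-c_0)(c_2-c_0)}\Big)^{J/2}=\Big(\frac{1+s}{1-s}\Big)^{J/2}.$$
The tail bound follows from Markov's inequality with $s=1-J/t$. ∎

### B.2 Proof of Theorem 7

**Claim 1** Under the null, permuting the $y_i$ by an independent uniform permutation $\pi$ preserves the law of the sample. Condition on the features and on the unpermuted sample. The array $\mathbf a_{ij}=\mathbf h(x_i,y_j)$ has zero row sums, and $\mathbb E\mathbf V=n\hat{\mathbf S}_0$. The statistic of the permuted sample is therefore $T$, and Theorem 6 applies.

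**Claim 2** Condition on the unpermuted sample. Consider all scalar arrays $h_{ij}=\mathbf c^\top\mathbf h(x_i,y_j)$, over all $\theta$ and $\mathbf c$, normalized by $\sum_{ij}h_{ij}^2=n$. Then $\sup_\theta\hat\lambda_n^*=\sup_hU(h)^2$, where
$$U(h)=\frac{|\sum_ih_{i\pi(i)}|}{(\frac13\sum_ih_{i\pi(i)}^2+\frac23)^{1/2}} .$$
Each array consists of values of a function in $\mathcal F$, and $|h_{ij}|\le\sqrt n$.

By Lemma 12 and Sauer's lemma, the indicators $\mathbb 1\{h_{ij}>m/n^2\}$, for $i,j\le n$ and integers $|m|\le n^3$, form at most $n^{C_1}$ patterns. Here $C_1=C_1(J,d)$. Choose one representative array for each pattern. Every $h$ is entrywise within $n^{-2}$ of its representative $\tilde h$. The numerators of $U(h)$ and $U(\tilde h)$ differ by at most $1/n$, and the denominators by at most $n^{-3/2}$. Hence $U(h)\le2U(\tilde h)+1$.

Theorem 6, with $J=1$, $s=1/2$ and $\beta_n\le2$, gives $\mathbb P(U(\tilde h)^2\ge t)\le\sqrt3e^{-t/8}$. A union bound over the representatives proves the claim.

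**Claim 3** Under the null, $\hat{\mathbf S}$, $\hat{\mathbf S}_0$ and $\hat{\boldsymbol\Sigma}$ all converge to $\boldsymbol\Sigma$, and $\sqrt n\,\hat{\mathbf u}^b=O_P(1)$. Contiguity preserves convergence in probability. ∎

## C Helper Lemmas

We keep the notations of Appendix A.1. All samples are typical.

**Lemma 9 (Behaviour of a packet).** *Let $f=G_pE$ be a joint packet of amplitude $M>0$. The following claims hold, as do their analogues for $x$- and $y$-packets.*

1. *$|E(\zeta)|\le Mn^{o(1)(1+\|\zeta\|)}$, uniformly in $\zeta$.*
2. *For a fixed cube $B$ and $\delta>0$, eventually $|E|>Mn^{-\delta}$ on at least half the volume of $B$.*
3. *Let $\rho$ be smooth, with all derivatives of orders $0,\dots,J-1$ bounded by $n^{o(1)}$ on a fixed neighbourhood of $p$. Then $\sum_jc_j\rho(p_j)G_{p_j}$ has amplitude at most $n^{o(1)}M$.*

*Proof.* Let $S$ be a set of positive volume within distance $r$ of a point $\zeta_0$. By polar coordinates, some ray from $\zeta_0$ meets $S$ in length at least $|S|/(Cr^{d-1})$. Lemma 13 on this ray gives
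$$|E(\zeta_0)|\le n^{r\max_j\|t_j\|}(Cr^d/|S|)^{J-1}\sup_S|E|.$$
Taking $S$ to be the unit ball proves claim 1. If claim 2 failed, we could take $S=B\cap\{|E|\le Mn^{-\delta}\}$ and obtain $M\le Mn^{-\delta+o(1)}$, a contradiction.

For claim 3, let $u_j=(e^{t_{j1}},\dots,e^{t_{jd}})$, which tends to $(1,\dots,1)$. The point $p_j$ is a smooth function of $u_j$, with bounded derivatives. By Lemma 14, there is a polynomial $\sum_m\pi_mu^m$ of degree less than $J$ that equals $\rho(p_j)$ at each $u_j$, with $|\pi_m|\le n^{o(1)}$. The new exponential sum is therefore $\sum_m\pi_mE(\zeta+m/L)$. Claim 1 bounds it. ∎

**Lemma 10 (Packets do not cancel).** *Let $h\in\mathcal F$ be a sum of joint packets, $x$-packets, $y$-packets and a constant. Suppose that packets of the same kind have distinct centres. Then $\|h\|_n$ equals the largest size of these terms, up to a factor $n^{o(1)}$.*

*Proof.* Normalize the largest amplitude to one. Along a subsequence, each term has $\log_nM\to m\in[-\infty,0]$. Terms with $m=-\infty$ are negligible on bounded sets, and have negligible size. To each of the others attach the corresponding *profile*
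$$m+\|\zeta\|^2-Q(\zeta-p),\quad m+\|\xi\|^2-q_x\|\xi-a\|^2,\quad m+\|\eta\|^2-q_y\|\eta-b\|^2,\quad\text{or}\quad m .$$
Let $H$ be the maximum of the profiles. By the definition of $\psi$, the largest squared size is $n^{K+o(1)}$, where
$$K=\max_{\|\zeta\|\le1}\{2H(\zeta)+1-\|\zeta\|^2\}.$$
Claim 1 of Lemma 9 and (4) give $\|h\|_n^2\le n^{K+o(1)}$.

The profiles are distinct polynomials. Different kinds have different quadratic parts, because $q_x,q_y>1$. Different centres give different linear parts. Hence the profiles take distinct values on a dense subset of the open unit ball.

Fix $\zeta_0$ in this subset, and a small $\delta>0$. On a small enough cube $B$ about $\zeta_0$, one profile exceeds the others by a fixed margin. By claims 1 and 2 of Lemma 9, the set
$$A=B\cap\{|h|>n^{H(\zeta_0)-\delta}\}\in\mathcal V$$
eventually fills at least half of $B$. By (2), it contains at least $n^{1-\|\zeta_0\|^2-\delta}$ sample points. Thus $\|h\|_n^2\ge n^{2H(\zeta_0)+1-\|\zeta_0\|^2-3\delta}$. Let $\delta\to0$ and optimize over $\zeta_0$. ∎

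**Lemma 11 (Sums of a packet).** *Let $f$ be a joint packet with centre $p$.*

1. *If $\|p\|\ge1$, then $\sum_i|f(\zeta_i)|\le n^{o(1)}|f|_*$.*
2. *If $\|p\|\le1$, then $n|\hat Pf-P_0f|\le n^{\tau+o(1)}|f|_*$.*
3. *If $\|p\|\le1$, then $n|\hat Pf-(\hat P_x\otimes\hat P_y)f|\le n^{\tau+o(1)}|f|_*$.*

*Claims 1 and 2 also hold for $x$- and $y$-packets.*

*Proof.* Write $M=M(f)$. On the unit sphere, $Q(\zeta-p)\ge\psi(p)/2$.

For claim 1, Lemma 9 and (4) bound the sum by $Mn^{1-\min_{\|\zeta\|\le1}Q(\zeta-p)+o(1)}$. Since $\|p\|\ge1$, the minimum is attained on the sphere.

For claim 2, partition space into cubes of side $\delta$. The cubes whose closures meet the closed unit ball eventually contain the whole sample. Let $B$ be one of them, and let $\zeta_B$ be the point of its closure nearest the origin. Integrating (3) over the level sets of $f$ and $-f$ gives
$$\Big|\int_Bf\,d(N-nP_0)\Big|\le n^{\tau+o(1)}\big(\sqrt{nP_0(B)}+1\big)\sup_B|f|\le Mn^{\tau+\frac12(1+\|\zeta_B\|^2)-Q(\zeta_B-p)+O(\delta)+o(1)}.$$
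This is at most $n^{\tau+O(\delta)+o(1)}|f|_*$. By Lemma 9, the remaining cubes contribute at most
$$n\int_{\|\zeta\|>1}|f|\,dP_0\le Mn^{1-\min_{\|\zeta\|\ge1}Q(\zeta-p)+o(1)}.$$
Since $\|p\|\le1$, this minimum is also attained on the sphere. Let $\delta\to0$. Both arguments apply unchanged to the marginal samples.

For claim 3, write
$$(\hat P_x\otimes\hat P_y)f-P_0f=(\hat P_x-P_x)(\hat P_yf)+(\hat P_y-P_y)(P_xf).$$
Here $\hat P_yf$ is an $x$-packet with centre $a$, and $P_xf$ is a $y$-packet with centre $b$. Both have amplitude at most $n^{o(1)}M$. This follows from claim 1 of Lemma 9, together with (5) for the first and a Gaussian integral for the second. By claim 2, it remains to show that $\psi(a,0)$ and $\psi(0,b)$ are at least $\psi(p)$.

Let $\xi$ attain $\psi(a,0)$. If $(\xi,b)$ lies in the unit ball, inserting it in the definition of $\psi(p)$ gives $\psi(p)\le\psi(a,0)$. Otherwise the segment from $p$ to $(\xi,b)$ meets the sphere at a point $(\tilde\xi,b)$. Then
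$$\psi(p)\le2q_x\|\tilde\xi-a\|^2\le2q_x\|\xi-a\|^2\le\psi(a,0).$$
The argument for $\psi(0,b)$ is the same. ∎

## D External Lemmas

**Lemma 12 (Wilkie, 1996; Laskowski, 1992; Boucheron et al., 2005, Theorem 5.1).** *A family of sets defined by one first-order formula in $(\mathbb R,+,\times,<,\exp)$, as its real parameters vary, has finite VC dimension. This applies to $\mathcal V$ and to the subgraphs of $\mathcal F$. For such a family there is $K$ such that, for an i.i.d. sample of size $n\ge 2$ from any $P$, with probability at least $1-1/n$,*
$$|N(A)-nP(A)|\le K\big(\sqrt{nP(A)\log n}+\log n\big)\quad\text{for all sets }A\text{ in the family}.$$

**Lemma 13 (Nazarov, 1993).** *Let $E(t)=\sum_{j=1}^Jc_je^{r_jt}$ with $r_j\in\mathbb R$. Let $I$ be an interval, and let $S\subset I$ have positive measure. Then, with an absolute constant $C$,*
$$\sup_I|E|\le e^{|I|\max_j|r_j|}(C|I|/|S|)^{J-1}\sup_S|E|.$$

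**Lemma 14 (Kergin, 1980; Micchelli and Milman, 1980).** *Let $\rho$ be smooth near the convex hull of $u_1,\dots,u_J\in\mathbb R^d$. The polynomial*
$$u\mapsto\sum_{r=0}^{J-1}\int_{\substack{s_1,\dots,s_r\ge0\\s_1+\dots+s_r\le1}}D^r\rho\Big(u_1+\sum_{i=1}^rs_i(u_{i+1}-u_1)\Big)[u-u_1,\dots,u-u_r]\,ds$$
*agrees with $\rho$ at every $u_j$. In particular, for nodes in a fixed bounded set, its coefficients are at most a constant times the $C^{J-1}$ norm of $\rho$ on their convex hull.*

**Lemma 15 (Bristiel and Caputo, 2024, Corollary 1.14).** *For a nonnegative $n\times n$ matrix $A$ and a uniform permutation $\pi$,*
$$\mathbb E\prod_{i=1}^nA_{i\pi(i)}\le\prod_{i=1}^n\Big(\frac1n\sum_{j=1}^nA_{ij}^{\beta_n}\Big)^{1/\beta_n},\qquad\beta_n=\frac{n\log n}{\log n!}.$$
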